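\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}

\title{List Estimation of Gaussian Components under Oblivious Noise, \\ in Quasi-Polynomial Time, \\ for Most Mixing Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a Gaussian $G$ in $\R^n$, with unknown mean and covariance, from independent samples of $wG+(1-w)B$. The noise $B$ is an arbitrary distribution and may carry almost all of the mass. In the worst case, the best known algorithm takes time $n^{\mathrm{poly}(1/w)}$, and there is a statistical-query lower bound of the same form. We show that this cost arises only when the noise is tuned to the exact value of $w$. For every $G$ and $B$, and every $w$ outside a set of measure $\beta$, our algorithm returns a list that contains $G$ up to affine-invariant error $\eta$. It takes time $\exp(\mathrm{poly}(\log(n\kappa/\beta),1/\eta))$, where $\kappa$ bounds the mean, the covariance and its inverse. Consequently, once the mixing coefficients are slightly perturbed at random, all components of a mixture of $k$ such Gaussians and a fixed noise distribution can be listed to constant accuracy in quasi-polynomial time, with no separation. We also prove that the exceptional set cannot be removed, and that the length of the list cannot be polynomial in $1/\beta$ or in $1/\eta$.
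\end{abstract}

\section{Introduction}

Fitting Gaussians to heterogeneous data with outliers is one of the oldest tasks in Statistics \cite{Pearson,Huber}. A single Gaussian can be estimated efficiently when the outliers form a small minority \cite{LRV,DKKLMS}. Xu and Marecek \cite{XM} applied such an estimator twice to recover an imbalanced mixture of two separated Gaussians, assuming that the noise is lighter than either of them. For $k$ arbitrary Gaussians and little noise, there are now algorithms with $k$ in the exponent of the dimension $n$ \cite{BDJKKV,LM}, and evidence that the exponent must grow with $k$ \cite{DKS17,BRST}. Once the noise outweighs a component, one can only ask for a list of candidates \cite{CSV}. For a component of weight $w$ and unknown covariance, the best algorithm takes time $n^{\mathrm{poly}(1/w)}$ \cite{IK}, and a statistical-query lower bound has the same form \cite{DKPPS}.

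The hard instances are balanced in a precise sense: the rest of the distribution is tuned to $w$, so that many moments cancel. We ask what remains of the hardness without this balance.

\begin{defi}[List Estimation of a Gaussian Component]\label{def:P}
Let $G=N(\mu,\Sigma)$ be an unknown Gaussian and $B$ an unknown probability measure on $\R^n$. Given independent samples from $P_w=wG+(1-w)B$, output a list of Gaussians that contains an \emph{$\eta$-accurate} one, that is, an $N(\hat\mu,\hat\Sigma)$ with
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2\le\eta,\qquad \|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\eta .$$
\end{defi}

\noindent\textbf{Assumption 1.} A number $\kappa\ge2$ is known such that $\|\mu\|_2\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

\smallskip
Two features of the setting matter.
\begin{itemize}
\item The noise may depend on $G$, need not have a density or moments, and may contain other Gaussians that overlap $G$. The algorithm is not told $w$.
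\item The noise is \emph{oblivious}: the pair $(G,B)$ is fixed first, and the guarantee then holds for most $w$. This adversary is weaker than one who inspects the sample.
\end{itemize}

An example shows why the order of quantifiers is important. Let $v$ be a hidden unit vector, $G=N(0,I-vv^T/2)$ and $B=2N(0,I)-G$, which is a probability measure. At $w=1/2$, the data are exactly $N(0,I)$ and say nothing about $v$. At any other $w$, their covariance is $I-(w-\frac12)vv^T$, which reveals $v$. A general $B$ is much harder to handle. It can bury the signal under large moments of its own. Moreover, a thin direction of $G$ has to be located in many rounds, and the later rounds depend on $w$ through the earlier ones. The single number $w$ must be generic for all of them at once.

Our contributions are the following.
\begin{itemize}
\item We solve Problem~\ref{def:P} for all $w$ outside a set of measure $\beta$, in time $\exp(\mathrm{poly}(\log(n\kappa/\beta),1/\eta))$ (Theorem~\ref{thm:main}). If $w\ge\alpha$, the list can be cut to $4/\alpha$ Gaussians, one of which is within total variation $1-\Omega(\alpha)$ of $G$ (Corollary~\ref{cor:short}).
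\item For $k$ Gaussians satisfying Assumption 1, oblivious noise, and mixing coefficients perturbed at random by $\sigma$, we list all components to constant accuracy in time quasi-polynomial in $nk\kappa/\sigma$ (Corollary~\ref{cor:gmm}).
\item We show that a guarantee for every $w$ would need lists of length $e^{\Omega(n)}$. Even the guarantee for most $w$ needs length $\exp(\Omega(\eta^{-2}\log^2(1/\beta)))$, for small $\beta$ and a suitable dimension (Section~\ref{sec:sens}).
\end{itemize}

The closest earlier result is that of Ivkov and Kothari \cite{IK}. It holds for every $w$, a stronger adversary and singular $\Sigma$, and finds a Gaussian whose total variation distance from $G$ is bounded away from $1$. The polynomial-time algorithm of \cite{DKLPP} has relative Frobenius error $\mathrm{poly}(1/w)$, and so does not find thin directions. Noise heavier than a component is treated for means in \cite{Dmitriev}, and long lists of accurate means, with identity covariance, in \cite{CCKL}. For mixtures, a dimension exponent polylogarithmic in the inverse of the least weight is known for common or well-conditioned covariances \cite{BS,ABBKS,CK}, and \cite{DKKLP} studies how the weights affect the hard instances. Our model is a smoothed analysis \cite{ST}. Earlier smoothed results perturb the means and covariances \cite{GHK} or the data points \cite{BCPV}, whereas we perturb one scalar.

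\section{The Algorithm}

The algorithm first finds coordinates in which $G$ is not far from $N(0,I)$, except that a few directions may be very thin. It then damps the outliers once and for all, so that the Hermite moments of the data become bounded. A thin direction of $G$ is a long ridge of its characteristic function. The algorithm follows the ridge by repeatedly doubling a frequency $\omega$ and correcting it. Each correction is a random contraction of a Hermite moment tensor at frequency $\omega$.

To \emph{guess} a quantity is to draw it uniformly from a suitable finite grid. One run, shown in Algorithm~\ref{alg1}, succeeds with quasi-polynomially small probability, and the list consists of the outputs of many independent runs. The parameters $M$, $l_0$ and $\rho$ are set in Appendix~\ref{app:main}, and $X\vee c$ denotes the symmetric matrix $X$ with its eigenvalues below $c$ raised to $c$.

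\begin{algorithm}[H]
\caption{One run of List Estimation}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Samples from $P_w$, and $\kappa,\beta,\eta$.
\ENSURE One Gaussian.
\STATE Change coordinates as in Lemma~\ref{lem:frame}.
\STATE Let $f=\text{DAMP}(202M,M^{100M})$.
\STATE Grow a subspace from calls of $\text{PROBE}(0)$ and guess $\Sigma$ on it. Refine the guess to $(\tilde\mu,\tilde\Sigma)$ by Lemma~\ref{lem:refine}.
\STATE Guess the number $r$ of thin directions. For each $j\le r$, start from $\omega_j=0$ and repeat $l_0$ times: double $\omega_j$, then perform a guessed number of updates $\omega_j\gets\omega_j-(\rho/M)\,\text{PROBE}(\omega_j)$.
\STATE Guess $b_j\approx\omega_j\cdot\mu$. Return the Gaussian with density proportional to
$$\exp\Big(-\tfrac12(x-\tilde\mu)^T(\tilde\Sigma\vee\tfrac12)^{-1}(x-\tilde\mu)-\tfrac12\sum_{j\le r}(\omega_j\cdot x-b_j)^2\Big).$$
\end{algorithmic}
\end{algorithm}

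The subroutines are listed in Appendix~\ref{app:alg}. Several ingredients have precedents: exponential damping \cite{LRV}, outlier removal with polynomials \cite{DKS18}, random contraction of tensors \cite{BKS,BDJKKV}, repeated preconditioning \cite{KLSU}, Fourier methods for thin components \cite{CLS}, and differential operators that annihilate Gaussians \cite{LM}.

\section{The Sample Complexity}

We count operations on real numbers, including elementary functions, eigendecompositions and Gaussian random draws. The letters $C,c$ denote positive absolute constants, whose values may change.

\begin{thm}[Complexity of List Estimation]\label{thm:main}
Let $\beta,\eta\in(0,1/2)$. There is an algorithm that is given $n,\kappa,\beta,\eta$, uses at most
$$\exp\big((\log(n\kappa/\beta)+1/\eta)^C\big)$$
samples and operations, and has the following property. For every Gaussian $G$ satisfying Assumption 1 and every probability measure $B$, there is a set $\mathcal E\subset[0,1]$ of Lebesgue measure at most $\beta$ such that, for all $w\in[0,1]\setminus\mathcal E$, the algorithm solves Problem~\ref{def:P} with probability at least $0.99$.
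\end{thm}

For instance, if $w$ is uniform on $[\alpha,2\alpha]$, take $\beta=\alpha/100$. For constant $\eta$, the cost is then quasi-polynomial in $n\kappa/\alpha$.

\begin{cor}[Short Lists]\label{cor:short}
Let $G,B$ be as in Theorem~\ref{thm:main}, and let $\alpha,\beta\in(0,1/2)$ be given. For all $w\in[\alpha,1]$ outside a set of measure $\beta$, one can compute in time $\exp(\log^C(n\kappa/\alpha\beta))$ at most $4/\alpha$ Gaussians such that, with probability $0.9$, one of them is within total variation $1-c\alpha$ of $G$.
\end{cor}

\begin{cor}[Noisy $k$-GMM]\label{cor:gmm}
Fix Gaussians $G_1,\dots,G_k$ satisfying Assumption 1 and a probability measure $B$. Let $z_0,\dots,z_k\in[0,1]$ be independent, with densities bounded by a known $1/\sigma$. Suppose the data are independent samples from the distribution proportional to $z_0B+\sum_{i\ge1}z_iG_i$. In time $\exp((\log(nk\kappa/\sigma)+1/\eta)^C)$, and with probability $0.9$ over $z$ and the run, one can compute
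\begin{enumerate}[i)]
\item a list with an $\eta$-accurate estimate of every $G_i$;
\item a mixture of the listed Gaussians within total variation $C\sqrt{\epsilon+\eta}$ of the noise-free mixture, where $\epsilon=z_0/\sum_{i\ge0}z_i$.
\end{enumerate}
\end{cor}

\subsection{Main Ideas of the Proof}

We state the lemmas here and explain how they fit together. All proofs are given in full in the appendices.

\smallskip
\noindent\textbf{Notation.} Let $\gamma=N(0,I)$, and identify Gaussians with their densities. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. For functions, $\|\cdot\|_r$ is the norm of $L^r(\gamma)$. The Hermite tensors are defined by $e^{t\cdot x-\|t\|^2/2}=\sum_j\langle\He_j(x),t^{\otimes j}\rangle/j!$. We call $N(\mu,\Sigma)$ \emph{$\Lambda$-tame} if $\Sigma\preceq3I$ and $\|\mu\|^2+\|\Sigma-I\|^2\le\Lambda$. A tame Gaussian may be arbitrarily thin.

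Put $L=C_0(\log(n\kappa/\beta)+1/\eta)$ for a large constant $C_0$. A task is \emph{feasible} if some procedure uses $\exp(L^{O(1)})$ samples and operations and completes it with probability at least $\exp(-L^{O(1)})$. A sequence of $L^{O(1)}$ feasible steps, run on fresh samples, is feasible. So is guessing $L^{O(1)}$ bits. In particular, a loop of $L^{O(1)}$ iterations may have a stopping rule that depends on unknown parameters.

\smallskip
Let $D\ge1$ be an integer and $T\ge1$. Let $\Phi(x)\in\R^d$ list the orthonormal Hermite polynomials of degree at most $D$, and define
\begin{equation}\label{eq:f}
f_K(x)=\mathbf 1\{\|\Phi(x)\|^2\le dT\}\exp(-\Phi(x)^TK\Phi(x)),\qquad K\succeq0,\quad\mathrm{tr}\,K\le1/T.
\end{equation}
A \emph{$(D,T)$-damping} of a distribution $P$ is an $f=f_K$ for which $\int f_K\,dP$ is within $1/(8d^2T)$ of its minimum over $K$. Its moment tensors at frequency $\omega$ are
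$$H_j(\omega)=\int f(x)\,e^{\ii\omega\cdot x}\,\He_j(x)\,dP(x).$$

\begin{lemma}[Damping]\label{lem:damp}
Let $f$ be a $(D,T)$-damping of $P$, let $G$ be $\Lambda$-tame, and put $g=24^De^\Lambda$.
\begin{enumerate}[(a)]
\item $\int f|p|^2dP\le T\|p\|_2^2$ for all polynomials $p$ of degree at most $D$.
\item For $1\le j\le D$, the real and imaginary parts of $H_j(\omega)$ have norm at most $(\sqrt{2D}\,T^{1/D})^j$.
\item $\int(1-f)\,dG\le2g/T$.
\item If $f,f'$ are $(D,T)$-dampings of $P_w,P_{w'}$ with $w,w'\le1-e^{-L}$, then $\int(\sqrt f-\sqrt{f'})^2dB\le6e^Lg/T$.
\end{enumerate}
\end{lemma}

The next lemma turns an exponentially small correlation of a tensor into a polynomially small correlation of a vector.

\begin{lemma}[Contraction]\label{lem:guess}
Let $V\in\R^{d_1}\otimes\dots\otimes\R^{d_j}$, let $1\le m\le j$, and let $v_1,\dots,v_m$ have norm at most $1$. Suppose $\|V(v_1,\dots,v_m,\cdot)\|\ge\delta^m\|V\|>0$. With probability at least $\exp(-Cj/\delta^2)$, $\mathrm{CONTRACT}(V)$ returns an index $l\le m$ and a unit vector $x$ with $\langle x,v_l\rangle\ge\delta/2$.
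\end{lemma}

The following two lemmas use only that $P$ dominates a multiple of $G$. They need no genericity.

\begin{lemma}[Refinement]\label{lem:refine}
Let $P\ge e^{-L}N(\mu,\Sigma)$, $L\le\Lambda\le L^{O(1)}$ and $1/\Lambda\le s\le1$. Suppose we know a box $\mathcal X=\{X:X_0\preceq X\preceq X_0+sI\}$ containing $\Sigma$, with $\|X_0\|_\op\le10$. Suppose we also know $\tilde\mu$ and $\tilde\Sigma\in\mathcal X$ with squared error $\|\mu-\tilde\mu\|^2+\|\Sigma-\tilde\Sigma\|^2\le\Lambda$. It is feasible to find
\begin{enumerate}[i)]
\item a new pair in $\R^n\times\mathcal X$ with squared error at most $C_1Ls$, for an absolute constant $C_1$;
\item a subspace $W$ of dimension $L^{O(1)}$ such that $u^T(\Sigma-\tilde\Sigma)u\le1/8$ for all unit $u\perp W$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Coordinates]\label{lem:frame}
If $P\ge e^{-L}G$ and $G$ satisfies Assumption 1, it is feasible to find an invertible affine map after which $G$ is $L^C$-tame and $\Sigma\succeq e^{-CL}I$.
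\end{lemma}

The central lemma says that no noise distribution can hide $G$ at two different coefficients in the same way. Given an integer $M\ge L$, call a unit vector $u$ \emph{active at $\omega$} if
$$\|(I-\Sigma)u\|\ge M^{-5}\qquad\text{or}\qquad|u^T\Sigma\omega|\ge1/M .$$

\begin{lemma}[Two Coefficients]\label{lem:two}
Fix an $M$-tame $G$, any $B$, and a base point $\omega^*$ with $\omega^{*T}\Sigma\omega^*\le1$. The following holds for all $w\in[0,1-e^{-L}]$ outside two intervals of length $e^{-M}$. For every $(202M,M^{100M})$-damping of $P_w$, every $\omega$ with $\|\omega-\omega^*\|\le1$ and every $u$ active at $\omega$,
\begin{equation}\label{eq:signal}
\max_{M\le j\le202M}\|H_j(\omega)(u^{\otimes M},\cdot)\|>M^{-30M}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof Sketch of Theorem~\ref{thm:main}.}
Step 1 sees a limited number of samples, so its output is almost independent of the fine digits of $w$. We take $M$ so large that the intervals of Lemma~\ref{lem:two} concern only those digits. By \eqref{eq:signal} and Lemma~\ref{lem:guess}, PROBE then finds a vector correlated with any given active direction. At $\omega=0$, this uncovers the directions in which $\Sigma$ differs noticeably from $I$, and Lemma~\ref{lem:refine} estimates the remainder. Near a point $\omega^*$ of a ridge, the direction of the error $\omega-\omega^*$ is itself active, so Step 4 can reduce the error after each doubling.

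\smallskip
\noindent\textbf{Remark 1.} The intervals in Lemma~\ref{lem:two} do not depend on the damping, on $\omega$ or on $u$. This uniformity is needed because the algorithm chooses all three after seeing data that depend on $w$.

\smallskip
\noindent\textbf{Remark 2.} An ordinary outlier filter could remove different parts of $B$ for different $w$, and thereby restore the cancellation. Part (d) of Lemma~\ref{lem:damp} excludes this.

\smallskip
\noindent\textbf{Proof Sketch of Lemma~\ref{lem:two}.}
If \eqref{eq:signal} fails, the $M$-th power of the operator $A=\partial_u+u\cdot(y-\omega)$ nearly annihilates the characteristic function of $fP_w$. A failure at $w'$ gives a second operator $A'$. The two commute, so $A^MA'^M$ nearly annihilates both functions. A linear combination eliminates the noise and leaves a multiple of $w-w'$ times $A^MA'^M$ applied to the characteristic function of $G$. We bound the latter from below, which forces $w\approx w'$.

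\section{Sensitivity}\label{sec:sens}

The guarantee has to be sensitive to the mixing coefficient. If the noise may depend on $w$, no amount of data or time yields a list of quasi-polynomial length.

\begin{prop}\label{prop:fixed}
Fix $w\in(0,1/2]$, $\eta\le1/10$ and $\kappa=2$. An algorithm that solves Problem~\ref{def:P} at this $w$ with probability $1/2$, for all $G$ and $B$, needs lists of length at least $e^{0.4n}/4$.
\end{prop}

The dependence on $\beta$ and $\eta$ in Theorem~\ref{thm:main} also has the right form, up to the exponent $C$.

\begin{prop}\label{prop:generic}
Let $\eta\le1/10$, $\beta\le\min\{c,\eta^4\}$, $\kappa=2$ and $n=\lfloor\log^2(1/\beta)/(1600\eta^2)\rfloor$. An algorithm with the success guarantee of Theorem~\ref{thm:main} needs lists of length at least $e^{0.4n}/2$, whatever its sample size and running time.
\end{prop}

\section{An Illustration}

The exponents in our analysis are too large for simulations, so we give an analytic example. In list-decodable regression, the inliers are pairs $(x,y)$ with $x\sim N(0,I)$ and $y=b\cdot x+\nu\xi$, where $\xi\sim N(0,1)$, $\|b\|\le1$ and $0<\nu\le1$. Such a pair is Gaussian with $\kappa=O(\nu^{-2})$, and is standard in the coordinates $(x,\xi)$. Hence the regression vector of an $\eta$-accurate Gaussian is within $O(\eta\nu)$ of $b$.

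If the outliers are tuned to $w$, statistical-query algorithms need a dimension exponent polynomial in $1/w$ \cite{DKPPS}. Suppose instead that their distribution is arbitrary but fixed, and that $w$ is then drawn uniformly from $[\alpha,\alpha+n^{-100}]$. Theorem~\ref{thm:main} lists $b$ to within $\nu/100$ in time quasi-polynomial in $n/\nu$.

\section{Discussion}

For any fixed noise, a Gaussian component can be listed in quasi-polynomial time at all but a small set of mixing coefficients. Neither separation nor an ordering of the coefficients is needed. Propositions~\ref{prop:fixed} and \ref{prop:generic} show that obliviousness and long lists are the price of accurate estimates.

Three questions remain. We do not know whether the dependence on $n$ and on $\log\kappa$ can be made polynomial. The short lists of Corollary~\ref{cor:short} are not subject to Proposition~\ref{prop:generic}, and might be computable in polynomial time. Finally, there is a wide gap between our exponent $C$ and the exponent $2$ in the lower bound.

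\appendix

\section{Algorithms}\label{app:alg}

\noindent\textbf{DAMP$(D,T)$.} Minimise $\int f_K\,dP$ over the matrices in \eqref{eq:f} by projected stochastic gradient descent. The objective is convex, the stochastic gradients have norm at most $dT$, and the domain has diameter at most $2/T$. Hence $\mathrm{poly}(d,T)$ steps give a damping with probability $0.9$. Here $d\le(n+1)^D$.

\smallskip
\noindent\textbf{CONTRACT$(V)$.} Choose a slot $l$ of $V$ uniformly. Contract all other slots with independent standard Gaussian vectors to obtain $X$. Return $l$ and $\pm X/\|X\|$, with a random sign.

\smallskip
\noindent\textbf{PROBE$(\omega)$.} Guess $j\in[M,202M]$ and one of the real and imaginary parts of $H_j(\omega)$. Estimate it to within $M^{-30M}/5$, and return the vector given by CONTRACT.

\smallskip
Moment tensors are always estimated by averaging over fresh samples. This is feasible because $\|f\,\He_j\|^2\le j!\,dT$.

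\section{Proofs of Lemmas \ref{lem:damp} and \ref{lem:guess}}

We use the standard bounds $\|\langle\He_j,V\rangle\|_2\le\sqrt{j!}\,\|V\|$ and $\|p\|_r\le(r-1)^{\deg p/2}\|p\|_2$ for $r\ge2$ \cite{Janson}. Gaussian integration in an eigenbasis shows that a quadratic polynomial $h$ satisfies
\begin{equation}\label{eq:mgf}
\log\E_\gamma e^h\le\E_\gamma h+\Var_\gamma h\qquad\text{if }\|\nabla^2h\|_\op\le1/2 .
\end{equation}
In one dimension, for $|s|,|q|<1$,
\begin{equation}\label{eq:inner}
\int\frac{N(\mu,1+s)\,N(a,1+q)}{\gamma}=(1-sq)^{-1/2}\exp\frac{2a\mu+a^2s+\mu^2q}{2(1-sq)} .
\end{equation}
In particular,
\begin{equation}\label{eq:chi}
\|N(\mu,I+S)/\gamma\|_2\le\exp(\|\mu\|^2+\|S\|^2)\qquad\text{if }\|S\|_\op\le1/4 .
\end{equation}
Finally, if $G$ is $\Lambda$-tame and $\deg p\le D$, then
\begin{equation}\label{eq:growth}
\E_G|p|^2\le24^De^\Lambda\|p\|_2^2 .
\end{equation}
To see this for real $p$, write $p(x)=\E\,\tilde p(x/\sqrt8+\sqrt{7/8}\,Z)$ with $Z\sim\gamma$, where $\deg\tilde p\le D$ and $\|\tilde p\|_2^2\le8^D\|p\|_2^2$. Jensen's inequality gives $\E_Gp^2\le\E_{G'}\tilde p^2$ for $G'=N(\mu/\sqrt8,I+(\Sigma-I)/8)$. By \eqref{eq:chi}, this is at most $e^\Lambda\|\tilde p\|_4^2\le e^\Lambda3^D\|\tilde p\|_2^2$.

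\begin{proof}[Proof of Lemma~\ref{lem:damp}]
(a) It suffices to treat $p=v\cdot\Phi$ with $v$ a real unit vector. Suppose $\int fp^2dP>T$, and move $K$ to $(1-t)K+tvv^T/T$. Since $ye^{-y}\le1/e$, the derivative of the objective at $t=0$ is
$$-\frac1T\int fp^2dP+\int f\,\Phi^TK\Phi\,dP<-1+1/e .$$
The second derivative is at most $d^2$. Thus $t=1/(2d^2)$ lowers the objective by more than $1/(8d^2)$, a contradiction.

(b) Let $p=\langle\He_j,V\rangle$ for a real unit tensor $V$, and $r=\lfloor D/j\rfloor\ge D/(2j)$. Applying (a) to $p^r$,
$$\int f|p|\,dP\le T^{1/(2r)}\|p\|_{2r}\le T^{j/D}(2r)^{j/2}\sqrt{j!}\le T^{j/D}(2D)^{j/2}.$$

(c) Every $f_K$ satisfies $1-f_K\le\|\Phi\|^2/(dT)+\Phi^TK\Phi$. By \eqref{eq:growth}, each term has $G$-expectation at most $g/T$.

(d) By the proof of (c), $\int f_K\,dG$ varies by at most $2g/T$ with $K$. Hence both $f$ and $f'$ minimise $\int f_K\,dB$ to within $3e^Lg/T$. The function $\sqrt{ff'}$ also has the form \eqref{eq:f}, with the average of the two matrices. Therefore $\int(f+f'-2\sqrt{ff'})\,dB\le6e^Lg/T$.
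\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Let $\lambda=2/\delta^2$ and $R_l=(I+\lambda v_lv_l^T)^{1/2}$. Let $s_l$ be the squared norm of $V$ after $R_1,\dots,R_l$ are applied to its first $l$ slots. Since $R_l^2\succeq\lambda v_lv_l^T$, we have $s_m\ge\lambda^m\delta^{2m}s_0=2^ms_0$. So $s_l\ge2s_{l-1}$ for some $l\le m$.

Leave slot $l$ free. Consider the modified law in which the vector in each slot $i<l$ is drawn from $N(0,R_i^2)$. Under this law, $\E\|X\|^2=s_{l-1}$ and $\lambda\E\langle X,v_l\rangle^2=s_l-s_{l-1}\ge\E\|X\|^2$. The event $\mathcal S=\{\langle X,v_l\rangle^2>\|X\|^2/(2\lambda)\}$ therefore carries at least half of $\E\langle X,v_l\rangle^2$. As $\langle X,v_l\rangle$ is a Gaussian polynomial of degree below $j$, Cauchy--Schwarz and hypercontractivity give $\Pr(\mathcal S)\ge9^{-j}/4$.

Each modified vector differs from a standard one in a single coordinate, whose variance is at most $1+\lambda$. Let $\chi^2$ be the sum of squares of these coordinates after standardisation. The density of the standard law with respect to the modified one is at least $e^{-\lambda\chi^2/2}$, and $\Pr(\chi^2>30j)\le9^{-j}/8$. So $\mathcal S$ has probability at least $9^{-j}e^{-15\lambda j}/8$ under the standard law. The slot and the sign are right with probability $1/(2j)$.
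\end{proof}

\section{Proofs of Lemmas \ref{lem:refine} and \ref{lem:frame}}

Both rest on the following way of finding a direction in which $G$ has excess mass.

\begin{lemma}\label{lem:tilt}
Let $L\le\Lambda\le L^{O(1)}$, let $G=N(\mu,I+S)$ be $\Lambda$-tame with $\|S\|_\op\le1/4$, and let $P\ge e^{-L}G$. Suppose an unknown pair $\psi=(a,Q)$, with $Q$ symmetric, satisfies
$$\|\psi\|^2\le\Lambda,\qquad\|Q\|_\op\le1/800,\qquad\E_G[N(a,I+Q)/\gamma]\ge10e^L .$$
Then it is feasible to find a pair $x$ of a vector and a symmetric matrix with $\|x\|\le1$ and $\langle x,\psi\rangle\ge c/\Lambda$.
\end{lemma}

\begin{proof}
Let $D$ be the least multiple of $4$ above $C_2\Lambda$, for a large constant $C_2$. Compute a $(D,T)$-damping $f$ with $T=50^D$.

The quadratic $q=\log(N(a,I+Q)/\gamma)$ has $\|\nabla^2q\|_\op\le1/400$ and $|\E_\gamma q|+\Var_\gamma q\le C\Lambda$. The polynomial $p=\sum_{i\le D/2}q^i/i!$ is nonnegative, because $D/2$ is even. Moreover $|e^q-p|\le10^{-D}e^{100|q|}$, so \eqref{eq:mgf} gives $\|e^q-p\|_2\le10^{-D}e^{C\Lambda}$. The orthogonal projection of $e^q$ onto polynomials of degree at most $D$ is
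$$p'=\sum_{i+2l\le D}\frac{\langle\He_{i+2l},a^{\otimes i}\otimes Q^{\otimes l}\rangle}{i!\,l!\,2^l},$$
and $\|p'-p\|_2\le\|e^q-p\|_2$. By Lemma~\ref{lem:damp}(a), $|\int f(p'-p)\,dP|\le(\sqrt{50}/10)^De^{C\Lambda}\le1$.

Next, Cauchy--Schwarz with \eqref{eq:mgf}, \eqref{eq:chi} and Lemma~\ref{lem:damp}(c) gives
$$\E_G|e^q-p|+\E_G(1-f)e^q\le(10^{-D}+2^{-D/2})e^{C\Lambda}\le1 .$$
Since $p\ge0$, we conclude that $\int fp'dP\ge e^{-L}\int fp\,dG-1\ge8$. The coefficients $1/(i!\,l!\,2^l)$ sum to at most $e^{3/2}<8$, and $H_0(0)\le1$. So for some $(i,l)\ne(0,0)$,
$$|\langle H_{i+2l}(0),a^{\otimes i}\otimes Q^{\otimes l}\rangle|>1 .$$

Guess $i$ and $l$. View this tensor as having $i$ vector slots and $l$ matrix slots, and estimate it to within $1/2$. By Lemma~\ref{lem:damp}(b), its norm is at most $(5000D)^{i+l}$. Lemma~\ref{lem:guess} applies with the targets $a/\sqrt\Lambda$ and $Q/\sqrt\Lambda$, and with $\delta=c\Lambda^{-3/2}$. Pad its output with zero, and symmetrise the matrix part.
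\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Replace each sample $y$ by $(y-\tilde\mu+Z)/4$, with an independent $Z\sim N(0,16I-\tilde\Sigma)$. The Gaussian becomes $G'=N(\mu',I+S)$, where
$$\theta=(\mu',S)=\big((\mu-\tilde\mu)/4,\ (\Sigma-\tilde\Sigma)/16\big),\qquad\|S\|_\op\le s/16 .$$
We apply Lemma~\ref{lem:tilt} to $G'$, with $\Lambda^2$ in place of $\Lambda$.

i) Suppose $\|\theta\|^2\ge200Ls$. Take $\psi=\lambda\theta$ with $\lambda=4L/\|\theta\|^2\le\Lambda$. Then $\|\psi\|^2\le\Lambda^2$ and $\|\lambda S\|_\op\le1/800$. Formula \eqref{eq:inner}, in an eigenbasis of $S$, bounds the required expectation from below by $e^{\lambda\|\theta\|^2/2}=e^{2L}$. We obtain $x$ with $\langle x,\theta\rangle\ge\tau:=c\Lambda^{-3}$.

Change the estimates so that $\theta$ becomes $\theta-\tau x$. This lowers $\|\theta\|^2$ by at least $\tau^2$. Then project $\tilde\Sigma$ onto $\mathcal X$ by clipping eigenvalues of $\tilde\Sigma-X_0$, which cannot increase $\|\theta\|$. After at most $\Lambda/\tau^2$ repetitions, $\|\theta\|^2<200Ls$.

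ii) Let $E=\Sigma-\tilde\Sigma$, start from $W=\{0\}$, and let $\Pi$ be the projection onto $W^\perp$. Suppose $\Pi E\Pi$ has a unit eigenvector $v$ with eigenvalue above $1/8$, signed so that $v\cdot\mu'\ge0$. For $\psi=(tv,0)$ with $t^2=512L$, the required expectation is at least $e^{t^2v^TSv/2}\ge e^{2L}$. We obtain a vector $x$ with $x\cdot v\ge\tau$.

Add $u=\Pi x/\|\Pi x\|$ to $W$. Then $\|Eu\|\ge v^T\Pi E\Pi u\ge\tau/8$. The added vectors are orthonormal and $\|E\|^2\le\Lambda$, so there are at most $64\Lambda/\tau^2$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
We maintain a matrix $\Gamma_t\succ0$ and estimates $\tilde\mu,\tilde\Sigma$. The invariant is that, in coordinates where $\Gamma_t=I$, both $\Sigma$ and $\tilde\Sigma$ lie between $0$ and $I$, and the squared error is at most $16C_1L$. It holds for $\Gamma_0=n\kappa^2I$ and zero estimates.

In round $t$, work in these coordinates. Apply Lemma~\ref{lem:refine}(i) with $s=1$, and then part (ii) to the new estimates. With $\Pi_W$ the projection onto $W$, set
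$$\Gamma_{t+1}=\tilde\Sigma+I/4+9\Pi_W .$$
Let $E=\Sigma-\tilde\Sigma$, so that $\|E\|_\op\le1$. For $u=a+b$ with $a\in W$ and $b\perp W$,
$$u^TEu\le\|a\|^2+2\|a\|\|b\|+\|b\|^2/8\le9\|a\|^2+\|b\|^2/4 .$$
Hence $\Sigma\preceq\Gamma_{t+1}$. Also $\tilde\Sigma\preceq\Gamma_{t+1}$ and $\Gamma_t/4\preceq\Gamma_{t+1}\preceq11\Gamma_t$. The change of coordinates thus multiplies the squared error by at most $16$, and the invariant persists.

At most $16C_1L$ eigenvalues of $E$ lie below $-1/4$. On the vectors orthogonal to $W$ and to the corresponding eigenvectors, the quadratic forms satisfy $\Gamma_{t+1}\le\Sigma+\Gamma_t/2$. Stop after $t=\lceil\log_2(n\kappa^3)\rceil$ rounds, and intersect these subspaces in the original coordinates. On a subspace of codimension $L^{O(1)}$, we get $\Gamma_t\le2\Sigma+2^{-t}\Gamma_0\le3\Sigma$.

So, in coordinates where $\Gamma_t=I$, only $L^{O(1)}$ eigenvalues of $\Sigma$ lie below $1/3$. Let $\Gamma=\tilde\Sigma\vee\frac13$. The map $X\mapsto X\vee\frac13$ is a projection onto a convex set, so
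$$\|\Gamma-\Sigma\|\le\|\tilde\Sigma-\Sigma\|+\|(\Sigma\vee\tfrac13)-\Sigma\|\le L^{O(1)} .$$
Moreover, $11^{-t}(n\kappa^3)^{-1}\Gamma\preceq\Sigma\preceq3\Gamma$. The map $y\mapsto\Gamma^{-1/2}(y-\tilde\mu)$ has the required properties.
\end{proof}

\section{Proof of Lemma \ref{lem:two}}

Let $D=202M$ and $T=M^{100M}$. Since $M\ge L$ is large, $g=24^De^M\le M^M$.

Say that $w$ \emph{fails} if \eqref{eq:signal} is false for some damping $f$, some $\omega$ within $1$ of $\omega^*$ and some active $u$. The failure has type I if $\|(I-\Sigma)u\|\ge M^{-5}$, and type II otherwise. Take two failures $(w,f,\omega,u)$ and $(w',f',\omega',u')$ of the same type. It suffices to prove $|w-w'|\le e^{-M}$.

Define operators on functions of $y\in\R^n$ by
$$A=\partial_u+u\cdot(y-\omega),\qquad A'=\partial_{u'}+u'\cdot(y-\omega').$$
Their commutator is $u\cdot u'-u'\cdot u=0$. For a point $y$ with $\|y-\omega^*\|\le1$, to be chosen in (iii), let $\Theta(x)=A^MA'^Me^{\ii y\cdot x}$.

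\smallskip
\noindent\textbf{(i) Both damped distributions nearly annihilate $\Theta$.}
Put $t=y-\omega$, so that $\|t\|\le2$, and let
$$\Psi(t)=e^{\|t\|^2/2}\int f(x)e^{\ii(\omega+t)\cdot x}dP_w(x).$$
Then $\nabla^j\Psi(0)=\ii^jH_j(\omega)$, and
\begin{equation}\label{eq:conj}
\int\Theta f\,dP_w=e^{-\|t\|^2/2}\big(\partial_{u'}+u'\cdot(\omega-\omega')\big)^M\partial_u^M\Psi(t).
\end{equation}
Differentiating $e^{\ii t\cdot x+\|t\|^2/2}$ along unit vectors $v_1,\dots,v_j$ multiplies it by $\ii^j\He_j(x-\ii t)(v_1,\dots,v_j)$. By the binomial formula for Hermite polynomials, this factor has $L^2(\gamma)$ norm at most $3^j\sqrt{j!}$. By Lemma~\ref{lem:damp}(a), all such derivatives of $\Psi$ of order at most $D$ are bounded by $e^2\sqrt T\,3^D\sqrt{D!}$ on $\|t\|\le2$.

For $l\le M$, expand $\partial_{u'}^l\partial_u^M\Psi$ around $0$, with remainder of order $J=200M$. Since \eqref{eq:signal} is false,
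$$|\partial_{u'}^l\partial_u^M\Psi(t)|\le e^2M^{-30M}+\frac{2^J}{J!}e^2\sqrt T\,3^D\sqrt{D!}\le e^2M^{-30M}+C^MM^{-49M}.$$
As $|u'\cdot(\omega-\omega')|\le2$, expanding \eqref{eq:conj} costs a factor of at most $3^M$. The same argument applies to $w'$, because $A$ and $A'$ commute. Hence
\begin{equation}\label{eq:one}
\Big|\int\Theta f\,dP_w\Big|\le M^{-29M},\qquad\Big|\int\Theta f'dP_{w'}\Big|\le M^{-29M}.
\end{equation}

\noindent\textbf{(ii) Elimination of the noise.}
The expansion above shows that $\Theta=e^{\ii y\cdot x}h(x)$, where $h$ is a polynomial of degree $2M$ with $\|h\|_2\le27^M\sqrt{(2M)!}$. Thus $\|h\|_4\le M^{2M}$. By \eqref{eq:growth} and Lemma~\ref{lem:damp}(c),
\begin{equation}\label{eq:twoG}
\Big|\int\Theta(1-f)\,dG\Big|\le(2g/T)^{1/2}g^{1/2}M^{2M}\le2M^{-47M},
\end{equation}
and likewise for $f'$.

Lemma~\ref{lem:damp}(a), applied to the polynomial $|h|^2$, gives $\int f|h|^2dP_w\le\sqrt T\,\|h\|_4^2$. So $\int f|h|^2dB\le e^L\sqrt T\,M^{4M}$, and likewise for $f'$. Write $f-f'=(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$. Cauchy--Schwarz and Lemma~\ref{lem:damp}(d) yield
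\begin{equation}\label{eq:threeB}
\Big|\int\Theta(f-f')\,dB\Big|\le(6e^Lg/T)^{1/2}\big(4e^L\sqrt T\,M^{4M}\big)^{1/2}\le M^{-22M}.
\end{equation}

Let $z=w/(1-w)$ and $z'=w'/(1-w')$, both at most $e^L$. Then $P_w/(1-w)=zG+B$. Divide the integrals in \eqref{eq:one} by $1-w$ and $1-w'$ respectively, and subtract. By \eqref{eq:twoG} and \eqref{eq:threeB},
\begin{equation}\label{eq:diff}
|z-z'|\,\Big|\int\Theta\,dG\Big|\le M^{-21M}.
\end{equation}

\noindent\textbf{(iii) The Gaussian does not annihilate $\Theta$.}
Let $\varphi(y)=\exp(\ii\mu\cdot y-y^T\Sigma y/2)$. For $\|y-\omega^*\|\le1$, we have $y^T\Sigma y\le(1+\sqrt3)^2$, so $|\varphi(y)|\ge e^{-4}$. Now
$$\int\Theta\,dG=A^MA'^M\varphi=\pi\varphi,\qquad\pi=(\partial_u+a)^M(\partial_{u'}+a')^M1,$$
where $a(y)=\ii u\cdot\mu-u^T\Sigma y+u\cdot(y-\omega)$ and $a'$ is defined likewise. These are affine functions with gradients $b=(I-\Sigma)u$ and $b'=(I-\Sigma)u'$.

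For type I, choose a unit vector $v$ with $|b\cdot v|\ge\|b\|/\sqrt2$ and $|b'\cdot v|\ge\|b'\|/\sqrt2$. The polynomial $s\mapsto\pi(\omega^*+sv)$ has degree $2M$ and leading coefficient $(b\cdot v)^M(b'\cdot v)^M$. By Chebyshev's bound for monic polynomials, its modulus is at least $8^{-M}M^{-10M}$ at some $s\in[-1,1]$. Take $y=\omega^*+sv$.

For type II, take $y=\omega^*$. Here $\|b\|<M^{-5}$ and $|a(\omega)|\ge|u^T\Sigma\omega|\ge1/M$, so $|a(y)|\ge1/(2M)$. The same holds for $a'$. By the product rule, $\pi$ is a sum over partial matchings of the $2M$ factors. An unmatched factor contributes $a$ or $a'$. A matched pair contributes a derivative of $a$ or $a'$, of modulus below $M^{-5}$. There are at most $(2M^2)^l/l!$ matchings with $l$ pairs, so
$$\Big|\frac{\pi}{a^Ma'^M}-1\Big|\le\sum_{l\ge1}\frac{(2M^2\cdot4M^{-3})^l}{l!}\le\frac12 .$$

In both cases, $|\int\Theta\,dG|\ge e^{-4}M^{-11M}$. By \eqref{eq:diff}, $|w-w'|\le|z-z'|\le e^4M^{-10M}\le e^{-M}$. \qed

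\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We show that, outside a set of measure $\beta$, one run succeeds with probability $\exp(-L^{O(1)})$. Independent repetition then proves the theorem.

By Lemma~\ref{lem:frame}, Step 1 uses $m_1\le\exp(L^{O(1)})$ samples and succeeds with probability at least $p_1\ge\exp(-L^{O(1)})$ for every $w\ge e^{-L}$. Neither number depends on $M$. Choose $M=\lceil L^{C_3}\rceil$ with $C_3$ large in terms of these bounds. Put $\rho=M^{-235}$ and $l_0=\lceil C_4L\rceil$, with $C_4$ large.

\smallskip
\noindent\textbf{(i) The exceptional set.}
Call an affine map $F$ \emph{good} if it has the properties in Lemma~\ref{lem:frame}. In the coordinates of a good $F$, let $(\lambda_j,v_j)_{j\le r}$ be the eigenpairs of $\Sigma$ with $\lambda_j<1/2$. Then $r\le4\|\Sigma-I\|^2\le L^C$. Put $\omega_j^*=(1/\lambda_j-2)^{1/2}v_j$, so that
\begin{equation}\label{eq:prec}
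\Sigma^{-1}=(\Sigma\vee\tfrac12)^{-1}+\sum_{j\le r}\omega_j^*\omega_j^{*T},\qquad\omega_j^{*T}\Sigma\omega_j^*\le1,\qquad\|2^{-l_0}\omega_j^*\|\le3/M .
\end{equation}
Apply Lemma~\ref{lem:two} at the base points $0$ and $2^{-l}\omega_j^*$, for $j\le r$ and $0\le l\le l_0$. Let $\mathcal E_F$ be the set of $w$ for which its conclusion fails at one of them. This set has measure at most $2M^2e^{-M}$. With a Borel choice of eigenvectors, the set of pairs $(F,w)$ with $w\in\mathcal E_F$ is a projection of a Borel set, and hence measurable.

Divide $[e^{-L},1-e^{-L}]$ into at most $5m_1/p_1$ cells of length at most $p_1/(4m_1)$. Let $\bar w$ be the left endpoint of the cell containing $w$. Let $\mathcal E$ consist of the two omitted end intervals, together with those $w$ for which
$$\Pr\nolimits_{\bar w}(F\text{ is good and }w\in\mathcal E_F)>p_1/4 .$$
Here $F$ is the output of Step 1 on samples from $P_{\bar w}$. By Fubini's theorem and Markov's inequality, each cell contributes measure at most $8M^2e^{-M}/p_1$. So $\mathcal E$ has measure at most $2e^{-L}+40m_1M^2e^{-M}/p_1^2\le\beta$.

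Fix $w\notin\mathcal E$. The laws of $m_1$ samples from $P_w$ and from $P_{\bar w}$ differ by at most $p_1/4$ in total variation. Thus, on samples from $P_w$, Step 1 returns a good $F$ with $w\notin\mathcal E_F$ with probability at least $p_1/2$. We condition on this and on the success of Step 2, and work in the new coordinates.

\smallskip
\noindent\textbf{(ii) The guarantee of PROBE.}
Let $\omega$ be within $1$ of a base point, and let $u$ be active at $\omega$. By \eqref{eq:signal}, for the right guess the estimated tensor $V$ has $\|V(u^{\otimes M},\cdot)\|\ge M^{-30M}/2$. By Lemma~\ref{lem:damp}(b), $\|V\|\le M^{203M}$. Lemma~\ref{lem:guess} applies with $\delta=M^{-234}$. So, with probability $\exp(-L^{O(1)})$, $\text{PROBE}(\omega)$ returns a unit vector $x$ with $x\cdot u\ge\rho$.

\smallskip
\noindent\textbf{(iii) Step 3.}
Let $S=\Sigma-I$, start from $W=\{0\}$, and let $\Pi$ be the projection onto $W^\perp$. If $\|S\Pi\|_\op>1/M$, the top eigenvector $u$ of $\Pi S^2\Pi$ is active at $0$. Obtain $x$ as in (ii), and add $u_1=\Pi x/\|\Pi x\|$ to $W$. Then $\|Su_1\|\ge\rho/M$, so at most $\|S\|^2M^2/\rho^2$ vectors are added.

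At the end, $S$ is within $2/M$ of its compression to $W$ in operator norm. Guess this compression to Frobenius accuracy $1/M$, and add $I$. The resulting matrix $\tilde\Sigma$ satisfies $\|\tilde\Sigma-\Sigma\|_\op\le3/M$, and the pair $(0,\tilde\Sigma)$ has squared error at most $M$. Lemma~\ref{lem:refine}(i), with $\Lambda=M$ and $s=6/M$, gives new estimates with
\begin{equation}\label{eq:add}
\|\tilde\mu-\mu\|^2+\|\tilde\Sigma-\Sigma\|^2\le6C_1L/M .
\end{equation}

\noindent\textbf{(iv) Step 4.}
Fix $j$. We maintain that, after $l$ rounds, $\omega_j$ is within $3/M$ of $\omega^*=2^{l-l_0}\omega_j^*$. For $l=0$ this follows from \eqref{eq:prec}. After a doubling, $e=\omega_j-\omega^*$ has norm at most $6/M$.

Suppose $\|e\|>3/M$. We claim that $u=e/\|e\|$ is active at $\omega_j$. Indeed, if $\|(I-\Sigma)u\|<M^{-5}$, then $|u\cdot v_j|<2M^{-5}$ and $u^T\Sigma u\ge1/2$. The vector $\Sigma\omega^*$ is a multiple of $v_j$ of norm at most $1$, so
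$$u^T\Sigma\omega_j\ge\|e\|/2-2M^{-5}\ge1/M .$$
By (ii), a successful update therefore lowers $\|e\|^2$ by at least $5\rho^2/M^2$. At most $8/\rho^2$ updates restore the invariant. In the end, $\|\omega_j-\omega_j^*\|\le3/M$.

\smallskip
\noindent\textbf{(v) Step 5.}
Since $|\omega_j\cdot\mu|\le e^{CL}$, it is feasible to guess each $b_j$ to within $1/M$. Let $\hat G$ be the output and $h=\log(\hat G/G)$. We compare the two exponents term by term, using \eqref{eq:prec}.

The matrices $(\tilde\Sigma\vee\frac12)^{-1}$ and $(\Sigma\vee\frac12)^{-1}$ have operator norm at most $2$, and differ by at most $4\|\tilde\Sigma-\Sigma\|$. By \eqref{eq:add} and $\Sigma\preceq3I$, the first terms contribute standard deviation at most $C\sqrt{L/M}$ under $G$. For each $j$, the variable $\omega_j^*\cdot(x-\mu)$ is centred with variance at most $1$. It differs from $\omega_j\cdot x-b_j$ by at most $C/M$ in $L^4(G)$, so their squares differ by at most $C/M$ in $L^2(G)$. Altogether,
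$$(\Var_Gh)^{1/2}\le C\sqrt{L/M}+Cr/M\le\eta/10 .$$
In coordinates where $G=\gamma$, we have $\Var_Gh=\|\hat\Sigma^{-1}\hat\mu\|^2+\frac12\|I-\hat\Sigma^{-1}\|^2$. Hence $\hat G$ is $\eta$-accurate. \qed

\section{Proofs of Corollaries \ref{cor:short} and \ref{cor:gmm}}

By Pinsker's inequality, an $\eta$-accurate Gaussian is within total variation $\eta$ of $G$.

\begin{proof}[Proof of Corollary~\ref{cor:short}]
Run Theorem~\ref{thm:main} with $\eta=c/\log(1/\alpha)$, and let $\hat G$ be an accurate member of the list. Put $t=\lceil4/\alpha\rceil$. Estimate all pairwise overlaps $\int\min(N,N')$ to within $0.01/t$ by sampling. Choose a maximal family whose estimated pairwise overlaps are at most $0.1/t$. If it has fewer than $t$ members, output it.

Otherwise, take $t$ members, and partition $\R^n$ according to which has the largest density. Each member gives its own region mass at least $0.89$. On a fresh sample, some region has empirical mass at most $1/t$, and hence $P_w$-mass at most $\alpha/3$. Its owner is not $\hat G$, whose region would have mass at least $\alpha(0.89-\eta)$. Delete the owner from the list and repeat.

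At termination, $\hat G$ has overlap at least $\alpha/60$ with some output $N$. Let $p=\log(120/\alpha)+2$. By \eqref{eq:mgf}, $\E_G(\hat G/G)^p\le e^{Cp^2\eta^2}\le e$. So $\hat G\{\hat G>eG\}\le e^{2-p}=\alpha/120$, and $\int\min(G,N)\ge\alpha/(120e)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gmm}]
i) With probability $0.99$, $z_0\ge\sigma/100$. Fix $i$ and condition on the other coordinates, whose sum we call $Z$. The data have the form $P_w$ with $G=G_i$ and $w=z_i/(z_i+Z)$, and the noise does not depend on $z_i$. The conditional density of $w$ is at most $100(k+1)^2/\sigma^2$. Run Theorem~\ref{thm:main} $O(\log(k+1))$ times with $\beta=\sigma^2/(10^4(k+1)^3)$, merge the lists, and take a union bound over $i$.

ii) We use the robustness of maximum likelihood over a convex class, in the spirit of \cite{BB}. Let $N_1,\dots,N_K$ be the list, and draw $m=CK/\eta^2$ fresh samples. Start from the uniform mixture $H$.

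Suppose some ratio $N_j/H$ has empirical mean $1+\tau$ with $\tau>\eta$. Its empirical second moment is at most $m(1+\tau)^2$. Replace $H$ by $(1-s)H+sN_j$, where $s=\tau/(2m(1+\tau)^2)$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the mean log-likelihood rises by at least $\eta^2/(16m)$. It can rise by at most $\log K$ in total, so the process stops after polynomially many steps.

Let $Q$ be the noise-free mixture with each component replaced by its accurate estimate. It is within total variation $\epsilon+\eta$ of the data distribution, and the empirical mean of $Q/H$ is at most $1+\eta$. The level sets of such ratios are halfspaces in $(N_1(x),\dots,N_K(x))$. Uniform convergence for VC classes therefore gives $\int Q\min(Q/H,4)\le1+C(\epsilon+\eta)$. Pointwise,
$$Q\min(Q/H,4)-2Q+H\ge(Q-H)^2/(Q+H).$$
Integrating and applying Cauchy--Schwarz yields $(\int|Q-H|)^2\le C(\epsilon+\eta)$.
\end{proof}

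\section{Proofs of Propositions \ref{prop:fixed} and \ref{prop:generic}}

We use that a cap $\{v:v\cdot v_0\ge0.9\}$ has measure at most $e^{-0.4n}$ on the unit sphere.

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $v$ be a uniform unit vector and $G_v=N(0,I-vv^T/2)$. Since $G_v\le\sqrt2\gamma$, the measure $B=(\gamma-wG_v)/(1-w)$ is a probability measure, and $P_w=\gamma$. So the list is independent of $v$. If one Gaussian is $\eta$-accurate for both $G_v$ and $G_{v'}$, then $\|vv^T-v'v'^T\|\le4\eta$, and so $|v\cdot v'|\ge0.9$. Each member of the list is therefore accurate with probability at most $2e^{-0.4n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Put $r=10\eta$, $\delta=r/\sqrt n$, $s=\delta/(1+\delta)$ and $E=N(0,(1+\delta)I)$. Draw three independent objects: $\mu$ uniform on the sphere of radius $r$; $z$ uniform on $[0,\beta^{1/4}/100]$; and a centred Gaussian field $X$ on $\R^n$ with covariance $R(x,x')=e^{-s\|x-x'\|^2/2}$. For $G=N(\mu,I)$,
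$$G/E=(1+\delta)^{n/2}e^{r^2/(2\delta)}R(\cdot,\mu/s).$$
This function has Cameron--Martin norm at most $e^{r\sqrt n}\le\beta^{-1/4}$. Hence, for every $\mu$ and $z$, the laws of $X+zG/E$ and $X$ are within $0.01$ in total variation.

On each unit ball, $\E\sup|X|\le C\sqrt n$ by the Sudakov--Fernique inequality. The Borell--TIS inequality \cite{AT} and a union bound over a cover by unit balls show that, with probability $0.99$, $|X|\le Y-1$ everywhere, where $Y(x)=C(n+\|x\|)$. On this event, $(Y+X)E$ is a positive measure of mass $Z\in[1,Cn]$. Let $B$ be its normalisation and $w=z/(z+Z)$. Then $P_w$ is proportional to $(Y+X+zG/E)E$.

Given $G$ and $B$, the density of $w$ is at most $Cn\beta^{-1/4}$. Since $n\le\beta^{-1/2}\log^2(1/\beta)$, the probability that $w\in\mathcal E$ is at most $Cn\beta^{3/4}\le0.01$. So the algorithm succeeds with probability at least $0.97$.

On the other hand, its input distribution is a function of $X+zG/E$. Up to an event of probability $0.01$, the list is therefore independent of $\mu$. A fixed candidate is accurate only for $\mu$ in one cap. A list of length $K$ thus succeeds with probability at most $0.01+Ke^{-0.4n}$.
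\end{proof}

\end{document}
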